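# Constrained Reinforcement Learning via Sampled Transitions: The Exact Limits of Almost Sure Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained reinforcement learning (C-RL) asks for a policy of largest discounted reward among those that meet given bounds on other discounted returns. On finite state spaces, independent one-step transitions suffice to learn such a policy almost surely, with no mixing stage and no regularization bias. We determine exactly how far this guarantee extends. Suppose the data are independent trajectory segments, started from a distribution that covers the dynamics. We prove that some algorithm is asymptotically feasible and optimal on every strictly feasible problem if and only if this distribution is purely atomic or the segment lengths are unbounded. Without constraints, one-step data always suffice. The impossibility needs only two actions and one constraint, holds for weakly continuous models on $[0,1]$, and applies to mixed and history-dependent policies. We also show that one-step data suffice when the optimum is unique, when the transitions have densities, or when an arbitrarily small fixed loss of reward is accepted.

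## I. Introduction

Reinforcement learning (RL) builds a controller from observed transitions of an unknown system. When the controller must also respect budgets or safety limits, the standard model is the constrained Markov decision process [2]. Much of the theory suggests that such constraints cost little. There is no duality gap [3], and on finite state spaces a nearly feasible, nearly optimal policy needs essentially as many samples as an unconstrained one [4]. The states in most applications, however, are continuous.

Two lines of work bear on this setting. The first seeks convergence of the policy itself, rather than of a mixture of past policies. Zheng, You and Mallada [1] apply a dissipative saddle flow to the occupancy-measure linear program. They obtain almost sure convergence on finite state spaces from independent one-step transitions, and their regularization does not move the optimum. Later work gives last-iterate rates [5]–[7]. Offline guarantees with function approximation appear in [8], [9]. These results need a finite state space or assumptions on the model or function class.

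The second line discretizes a general state space. Without constraints, quantized Q-learning is near-optimal whenever the transition kernel is weakly continuous [10]. With constraints and a known model, Saldi [11] proves convergence of optimal values under weak continuity, but assumes continuity in total variation to obtain policies. Neither line settles whether C-RL has an algorithm that converges on every fixed problem, as regression does by Stone's theorem [12]. Offline lower bounds such as [13] do not settle it either, because their hard instance changes with the sample size.

We show that in general no such algorithm exists, and we locate the boundary exactly (Theorem 6). The reason is that unconstrained optimality can be checked state by state, so it does not matter how ties between good actions are broken. Feasibility depends on how the choices made at different times are correlated, and short segments can hide these correlations indefinitely. Every algorithm must therefore either lose reward permanently on an essentially finite problem, or violate the constraint by a fixed amount infinitely often on another problem (Theorem 2). The size of this violation is sharp (Proposition 5).

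We also prove that uniqueness of the optimum restores convergence on any standard Borel space, without continuity assumptions (Theorem 3). Uniqueness, which the stochastic analysis of [1] invokes, thus becomes a substantive condition on continuous spaces. To our knowledge, these results are the first to show that a constraint can turn a consistently learnable class of RL problems into an unlearnable one.

The lower bound draws on the idea of planted transition structure [13] and on stagewise counterexamples to universal estimation [14]. The positive result uses the principle that extremality turns weak convergence into strong convergence [15], and a derandomization argument related to [16]. The use of long segments is standard importance sampling, as in [17].

*Notation:* $\|\cdot\|$ is the total variation norm, that is, the $L^1$ norm of a density. For a measure $\lambda$ on state-action pairs, $\bar\lambda$ is its state marginal and $\lambda P=\int P(\cdot|s,a)\,\lambda(ds,da)$. For a state measure $\rho$, we write $(\rho\otimes\pi)(ds,a)=\rho(ds)\pi(a|s)$. Absolutely continuous measures are identified with their densities relative to the sampling law $\nu$ below, with counting measure on actions.

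## II. Problem Formulation

Let $\mathcal S$ be a standard Borel space, $\mathcal A$ a finite set of $K\ge2$ actions, and $\gamma\in(0,1)$. An *instance* consists of a kernel $P$, an initial law $q$, a measurable reward $r$ with values in $[0,1]$, measurable functions $g^1,\dots,g^I$ with values in $[-1,1]$, and thresholds $h^i$.

A *policy* chooses each action as a measurable function of the history and a private random seed. This includes mixtures of policies. Its occupancy measure and returns are
$$\lambda^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi_q\big[(s_t,a_t)\in\cdot\,\big],\qquad V_f^\pi=\int f\,d\lambda^\pi .$$
The C-RL problem is
$$V^*=\sup\{V_r^\pi:\ V^\pi_{g^i}\ge h^i\ \text{ for all } i\}. \tag{1}$$

Every occupancy measure solves the flow equation
$$\bar\lambda=(1-\gamma)q+\gamma\lambda P. \tag{2}$$
The following standard estimate (compare [18]) gives the converse: every probability measure solving (2) is the occupancy measure of the stationary policy obtained by conditioning on the state.

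**Lemma 1.** *For every probability measure $\lambda$ on $\mathcal S\times\mathcal A$ and every stationary policy $\pi$,*
$$(1-\gamma)\|\lambda-\lambda^\pi\|\le\|\lambda-\bar\lambda\otimes\pi\|+\|\bar\lambda-(1-\gamma)q-\gamma\lambda P\|.$$

*Proof:* Since $\lambda^\pi=((1-\gamma)q+\gamma\lambda^\pi P)\otimes\pi$, we have
$$\lambda-\lambda^\pi=(\lambda-\bar\lambda\otimes\pi)+\big(\bar\lambda-(1-\gamma)q-\gamma\lambda P\big)\otimes\pi+\gamma\big((\lambda-\lambda^\pi)P\big)\otimes\pi.$$
The last term has norm at most $\gamma\|\lambda-\lambda^\pi\|$. ∎

The data are independent *segments*. The $n$th segment starts from $s_0\sim\nu$ and contains $H_n\ge1$ transitions under independent uniform actions. The lengths $H_n$ are deterministic. The case $H_n\equiv1$ is the sampling model of [1] with uniform actions.

A *learner* knows $\nu$ and all of the instance except $P$. From the first $n$ segments and a random seed, it outputs a policy $\pi_n$ in a jointly measurable way. Its memory and computation are unrestricted. It is *consistent* on an instance if, almost surely,
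$$\liminf_n V_r^{\pi_n}\ge V^*\qquad\text{and}\qquad\liminf_nV_{g^i}^{\pi_n}\ge h^i\ \text{ for all } i.$$

An instance is *admissible* if it satisfies the next two assumptions.

**Assumption 1** (Slater's condition). *For some $\psi>0$, some policy has $V^\pi_{g^i}\ge h^i+\psi$ for all $i$.*

**Assumption 2** (Coverage). *We have $q\ll\nu$, and $\int P(\cdot|s,a)\,\nu(ds)\ll\nu$ for every action $a$.*

Under Assumption 2, no policy ever visits a set that has zero sampling probability.

## III. Key Insight from Hidden Correlations

We begin with an example of three consecutive states: a fair bit $x$, an infinite string $u$ of fair bits, and a fair bit $y$. In one model they are independent. In another, $x$ is copied into $u_m$, and $u_m$ is copied into $y$. A policy that plays $x$ and later plays $y$ repeats its action with probability $1/2$ in the first model, and always in the second. Yet no fixed test based on $n$ independent pairs $(x,u)$ or $(u,y)$ separates the two models as $m\to\infty$.

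By itself this shows only that learning can be slow. To prevent convergence, we offer a small reward for following the $k$th symbol of the state and wait until the learner does so. We then add two correlations that it cannot yet detect. One cancels the reward, and the other makes the learned policy infeasible. Infinitely many such rounds fit into a single instance of the following family.

Fix $H\ge1$ and $p\in(0,1)$. A state consists of a *position*, a *memory* $(\alpha,\varphi)\in\mathcal A\times\{-1,0,1\}$, and a *string* $\omega\in\mathcal A^{\mathbb N}$.

*Positions.* There are decision positions $D_1,D_2$, payoff positions $R_+,R_-$, an absorbing position, and three corridors $c\in\{0,+,-\}$. Each corridor has $H$ interior positions, which are visited in order.

- From $D_1$, the process enters corridor $0$ with probability $p$, and each of the others with probability $(1-p)/2$.
- Corridor $0$ exits to $D_2$. From there the process enters corridor $+$ or $-$ with probability $1/2$ each.
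- Corridor $\pm$ exits to $R_\pm$, which leads to the absorbing position.

A complete traversal of a corridor, including entry and exit, takes $H+1$ transitions.

*Memory.* Action $a$ at $D_1$ sets the memory to $(a,0)$. Action $a$ at $D_2$ sets it to $(a,-1)$ if $a=\alpha$, and to $(a,1)$ otherwise. Elsewhere the memory is unchanged.

*Strings.* A *wire* is a triple $(c,k,m)$ with $k,m\in\mathbb N$. A *wiring* $W$ is a set of wires in which no two wires of the same corridor have the same $k$ or the same $m$. The wire $(c,k,m)$ determines one symbol of the next string $\omega'$ along corridor $c$:
$$\omega'_m=\omega_k\ \text{ on entry},\qquad \omega'_m=\omega_m\ \text{ inside},\qquad \omega'_k=\omega_m\ \text{ on exit}.$$
In every transition, all symbols not determined by a wire are drawn independently and uniformly.

*Objective.* The reward is $1/2$, except at $R_\pm$, where it is
$$\tfrac12\pm\tfrac12\sum_{k\ge1}2^{-k}\,\mathbf 1\{\omega_k=\alpha\}.$$
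There is one constraint. Its function $g(s,a)$ is the value of $\varphi$ in the next state, and its threshold is $h=p\gamma^{H+1}(1-2/K)$. The law $q$ starts at $D_1$ with a fixed memory and a uniform string. The sampling law $\nu^\circ$ makes position, memory and string independent and uniform.

Only the wiring is unknown. For a finite wiring, the process is a finite-state system padded with independent noise symbols, and its kernel has a bounded density.

**Theorem 2.** *These instances have a compact metric state space, continuous $r$ and $g$, and weakly continuous kernels. They are admissible for $\nu^\circ$ with $\psi=2p\gamma^{H+1}/K$, and every policy satisfies $\bar\lambda^\pi\le3K(3H+5)\,\nu^\circ$. For every learner with $H_n\le H$ for all $n$, at least one of the following holds.*

*(a) On some finite wiring, $\limsup_n\mathbb E\,V_r^{\pi_n}<V^*$.*

*(b) On some wiring, there are deterministic times $n_1<n_2<\cdots$ such that, almost surely,*
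$$h-V_g^{\pi_{n_j}}\ \longrightarrow\ 2p\,(1-1/K)\,\gamma^{H+1}.$$

*Proof:* See Appendix A.

Either alternative rules out consistency, even in probability. The limit in (b) is the largest violation that any policy can commit in this family.

The theorem also covers learners that choose their own actions within each segment. Actions affect only the memory, by a known rule, so such a learner can be simulated from our data.

## IV. Empirical Approximation for C-RL

We next show what can be learned. Fix nested finite partitions of $\mathcal S$ that generate its Borel $\sigma$-field, with at most $n^{1/4}$ cells in the $n$th partition. Discard cells of $\nu$-measure zero, on which policies may be defined arbitrarily.

The $n$th *empirical model* is a finite instance whose states are the cells. Its initial law is induced by $q$, and its reward and constraint functions are $\nu$-averages over cells. Its kernel $\hat P_n(C'|C,a)$ is the empirical conditional frequency among the first transitions of the $n$ segments. If $(C,a)$ was not observed, we set $\hat P_n(C'|C,a)=\nu(C')$.

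For $\lambda=\bar\lambda\otimes\pi$ and $\tau\ge0$, define
$$\mathrm{Ent}(\lambda)=-\int\log\pi(a|s)\,d\lambda\in[0,\log K],\qquad F_\tau(\lambda)=\int r\,d\lambda+\tau\,\mathrm{Ent}(\lambda).$$
The learner $\mathsf A_\tau$ outputs any stationary policy on the cells that, in the empirical model, meets each constraint within $1/n$ and attains at least the constrained maximum of $F_\tau$ minus $1/n$. Its output is arbitrary if that model is infeasible. For $\tau=0$, this is the finite linear program treated in [1], and the choice of solver does not matter.

**Theorem 3.** *On every admissible instance, the following hold almost surely.*

*(i) The optimal value of the empirical model converges to $V^*$.*

*(ii) If the optimal occupancy measure $\lambda^*$ is unique, then $\mathsf A_0$ is consistent and $\|\lambda^{\pi_n}-\lambda^*\|\to0$.*

*(iii) If $P(\cdot|s,a)\ll\nu$ for $\nu$-almost every $s$ and every $a$, then $\mathsf A_0$ is consistent.*

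*(iv) For fixed $\tau>0$, the outputs of $\mathsf A_\tau$ satisfy $\liminf V^{\pi_n}_{g^i}\ge h^i$ for all $i$, and $\liminf V_r^{\pi_n}\ge V^*-\tau\log K$.*

*(v) If $I=0$, then $\mathsf A_0$, run with $\nu$ in place of $q$, is consistent for the initial law $q$.*

*Proof:* See Appendix B.

By (iv), an arbitrarily small fixed loss of reward secures asymptotic feasibility on all admissible instances. By Theorem 2, no schedule for sending $\tau$ to zero preserves this guarantee while removing the loss, even if the schedule depends on the data.

The loss can be removed if arbitrarily long segments occur, however rarely.

**Proposition 4.** *If $\sup_nH_n=\infty$, there is a learner with stationary outputs such that, on every admissible instance, almost surely $\pi_n$ is feasible for all large $n$ and $V_r^{\pi_n}\to V^*$.*

**Proposition 5.** *If $H_n\equiv H$, then for every $\eta>0$ there is a learner that is consistent in cases (ii) and (iii) of Theorem 3, and on every admissible instance satisfies*
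$$\limsup_n\ \max_i\,\big(h^i-V_{g^i}^{\pi_n}\big)\le2\gamma^{H+1}+\eta\quad\text{almost surely.}$$

*Proofs:* See Appendix C.

The learner in Proposition 5 avoids alternative (a) of Theorem 2. The violation in alternative (b) is therefore sharp as $p\to1$ and $K\to\infty$. The quantity $2\gamma^{H+1}$ is the full range of the return accumulated after a segment ends.

These results combine into the main theorem.

**Theorem 6.** *Fix $\mathcal S$, $\mathcal A$, $\gamma$, $\nu$ and $(H_n)$. A learner that is consistent on every admissible instance exists if and only if*
$$\nu\ \text{is purely atomic}\qquad\text{or}\qquad\sup_nH_n=\infty .$$
*If both conditions fail, no learner is consistent on all admissible instances with one constraint, although some learner is consistent on all those with no constraint.*

*Proof:* If $\nu$ is purely atomic, Assumption 2 gives $P(\cdot|s,a)\ll\nu$ at each atom $s$, so Theorem 3(iii) applies. Proposition 4 handles unbounded lengths, and Theorem 3(v) handles $I=0$.

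Now suppose that $H_n\le H$ for all $n$, and that the complement $\mathcal S_0$ of the set of atoms has $\nu(\mathcal S_0)>0$. Any two standard Borel spaces with atomless probability measures are related by a measure-preserving Borel isomorphism [19, Thm. 17.41]. Use one to transport the family of Section III to $(\mathcal S_0,\nu(\cdot|\mathcal S_0))$. Make the remaining states absorbing, with $r=g=0$. The resulting instances are admissible and have the same returns.

Their $n$th segment can be simulated without knowing the wiring. With probability $\nu(\mathcal S_0)$, transport the $n$th segment of the original instance. Otherwise generate a segment at an absorbing state drawn from $\nu(\cdot|\mathcal S\setminus\mathcal S_0)$. A consistent learner on $\mathcal S$ would thus contradict Theorem 2. ∎

## V. Examples

Consider first the queue-control problem of [1], [2], with an infinite buffer and bounded rewards. The state space is countable, so every $\nu$ of full support gives coverage. Under Slater's condition, $\mathsf A_0$ is consistent whether or not the optimum is unique.

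The same conclusion holds on $\mathbb R^d$ for $s_{t+1}=f(s_t,a_t)+w_t$, when $f$ is measurable, the i.i.d. noise and $q$ have Lebesgue densities, and $\nu$ is equivalent to Lebesgue measure. In contrast, weak continuity of the kernel is not enough, even in one dimension.

**Corollary 7.** *Let $\mathcal S=[0,1]$, let $\nu$ be Lebesgue measure, and let $H_n\le H$ for all $n$. No learner is consistent on all admissible instances with one constraint, continuous $r$ and $g$, and a weakly continuous kernel.*

*Proof:* Split $[0,1]$ into equal disjoint closed intervals, one for each pair of position and memory. Then repeatedly split each interval into $K$ equal disjoint closed intervals, in the same way across each level, so that all gaps have total length $1/2$. This identifies the state space of Section III homeomorphically with a Cantor set $G$, on which Lebesgue measure equals $\nu^\circ/2$.

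For $s\in G$, put $\kappa_s=\delta_s$. For $s\notin G$, let $\kappa_s(ds')$ be the probability measure proportional to
$$\big(2\,\mathrm{dist}(s,G)-|s-s'|\big)_+\,\nu^\circ(ds').$$
The normalizer is positive because $\nu^\circ$ has full support in $G$. The map $s\mapsto\kappa_s$ is weakly continuous on $[0,1]$. Extend $P$, $r$ and $g$ by averaging their state argument over $\kappa_s$. Continuity is preserved, and coverage holds because $\kappa_s\ll\nu^\circ$ off $G$. Trajectories from $q$ stay in $G$, so all returns are unchanged.

To simulate an extended segment, draw $s$ uniformly. If $s\in G$, use the next original segment. Otherwise use rejection sampling to obtain an original segment with initial law $\kappa_s$, and replace its first state by $s$. Original segments of length $H$ can be truncated as needed. The number of completed simulations tends to infinity almost surely, so a consistent learner would contradict Theorem 2. ∎

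The failure can be large. Take $K=2$, $H=1$, $\gamma=0.99$ and $p=0.9$ in Theorem 2. The constraint is $V_g^\pi\ge0$, and a policy known in advance achieves about $0.88$. Nevertheless, for every learner that is consistent on the finite wirings, there is a fixed instance on which $V_g^{\pi_n}$ approaches about $-0.88$ along a subsequence.

## VI. Conclusion

Almost sure convergence to a feasible optimal policy, on all admissible problems, is possible exactly when the sampled states are discrete or the observed segments have unbounded length. In the remaining case the optimal value can still be learned, but every algorithm must accept a permanent bias on some problem or recurring violations on another. The obstruction requires both a non-unique optimum and a kernel without a density. Our results are asymptotic and concern finite action sets with a known sampling law. Continuous actions and average rewards are not treated here.

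## Appendix

### A. Proof of Theorem 2

*Properties of the family.* Positions evolve independently of strings, and neither depends on the actions. No symbol is copied twice in one transition, so a uniform string is followed by a uniform string. There are $3K(3H+5)$ pairs of position and memory. This gives Assumption 2 and the bound on $\bar\lambda^\pi$. For fixed random draws, the next state is a continuous function of $(s,a)$ in the product topology, which gives weak continuity.

Let $x,y$ be the strings at $D_1,D_2$, and let $a,a'$ be the actions taken there. Write $\Pr$ for probability conditional on entering corridor $0$. Since $D_2$ is then reached at time $H+1$,
$$V_g^\pi=p\gamma^{H+1}\big(1-2\Pr[a=a']\big). \tag{3}$$
A policy with $a'\ne a$ has the stated Slater margin.

Put $\sigma_k=\mathbf 1\{W\text{ has a wire }(+,k,\cdot)\}-\mathbf 1\{W\text{ has a wire }(-,k,\cdot)\}$. Each decision is followed by corridors $+$ and $-$ with equal probability, and an unwired symbol matches $\alpha$ with probability $1/K$. Hence
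$$V_r^\pi=\tfrac12+\sum_k2^{-k}\sigma_k\Big(\beta\big(\Pr[a=x_k]-\tfrac1K\big)+\beta'\big(\Pr[a'=y_k]-\tfrac1K\big)\Big), \tag{4}$$
where $\beta=(1-\gamma)(1-p)\gamma^{H+1}/4$ and $\beta'=(1-\gamma)p\gamma^{2H+2}/4$.

*The test experiment.* Fix a learner. Let $Z_n$ consist of

- the learner's seed and the first $n$ segments;
- a seed for the output policy;
- the $H+2$ strings of an independent *test traversal* of corridor $0$, from a uniform string $x$ to the final string $y$.

With seeds in $[0,1]$, the variable $Z_n$ takes values in a compact metric space. Let $Q_n^W$ be its law. The decisions $a,a'$ of $\pi_n$ on the test traversal are Borel functions of $Z_n$, and these functions do not depend on $W$. Put $\Delta_k=\{x_k=y_k\}$.

**Lemma 8.** *Fix a finite wiring $W$, an integer $n$, and a Borel set $B$ of values of $Z_n$.*

*(1) As $k\to\infty$, $\ K\,Q_n^W(B\cap\Delta_k)\to Q_n^W(B)$.*

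*(2) If $W$ has no wire $(c,k,\cdot)$, then*
$$\lim_{m\to\infty}Q_n^{W\cup\{(c,k,m)\}}(B)=\begin{cases}Q_n^W(B),&c=\pm,\\[2pt] K\,Q_n^W(B\cap\Delta_k),&c=0.\end{cases}$$

*Proof:* By Bessel's inequality, a bounded orthogonal sequence in $L^2(Q_n^W)$ converges weakly to zero. For large $k$, the variables $K\mathbf 1_{\Delta_k}-1$ are independent, centered and bounded. This proves (1).

For (2), let $m_0$ exceed every index in $W$, and take $m>m_0$. Under $W$, every symbol that the new wire would determine is a fresh uniform draw. The likelihood ratio for adding the wire is therefore
$$L_m=\prod K\,\mathbf 1\{\text{target symbol}=\text{source symbol}\},$$
where the product runs over all transitions of $Z_n$ along corridor $c$. It is at most $K^{nH+H+1}$.

Call a symbol *free* if its index exceeds $m_0$ and its string is at an interior position of corridor $c$. Let $\mathcal G$ be generated by all of $Z_n$ except the free symbols. Under $Q_n^W$, the free symbols are i.i.d. uniform and independent of $\mathcal G$. Thus the variables $L_m$, $m>m_0$, are conditionally i.i.d. given $\mathcal G$.

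We compute their common conditional mean $L$. A maximal run of $\ell$ transitions along corridor $c$ contributes $K^\ell$ times the indicator that $\ell+1$ symbols agree. Different runs involve different free symbols.

No segment contains a complete traversal. In a run belonging to a segment, at most one of the $\ell+1$ symbols is therefore not free, and the run has conditional mean $1$. The test traversal contributes only if $c=0$. It has $H+1$ transitions and $H$ free symbols between $x_k$ and $y_k$, so its conditional mean is $K\mathbf 1_{\Delta_k}$.

Hence $L=1$ for $c=\pm$, and $L=K\mathbf 1_{\Delta_k}$ for $c=0$. The variables $L_m-L$ are bounded and orthogonal, so $\mathbb E[L_m\mathbf 1_B]\to\mathbb E[L\mathbf 1_B]$. ∎

*The induction.* Assume that alternative (a) fails. We construct finite wirings $\emptyset=W_0\subset W_1\subset\cdots$, each with $\sigma\equiv0$, together with times $n_1<n_2<\cdots$ and compact sets $B_j\subset\{a=a'\}$ of values of $Z_{n_j}$, such that
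$$Q_{n_j}^{W_i}(B_j)>1-2^{-j}\qquad\text{for }1\le j\le i. \tag{5}$$
Suppose stage $i$ is complete.

*Step 1: offer a reward.* By Lemma 8(1), choose $k$ larger than every index in $W_i$ such that
$$K\,Q_{n_j}^{W}(B_j\cap\Delta_k)>1-2^{-j} \tag{6}$$
holds for $W=W_i$ and all $j\le i$. By Lemma 8(2), these finitely many strict inequalities also hold for $W'=W_i\cup\{(+,k,m)\}$ when $m$ is large. Fix such an $m$.

*Step 2: wait.* In $W'$, we have $\sigma_k=1$, and all other entries of $\sigma$ vanish. By (4), the policy $a=x_k$, $a'=y_k$ maximizes the reward. It is feasible by (3), because $x_k$ and $y_k$ are independent. Consequently, every policy satisfies
$$V^*-V_r^\pi=2^{-k}\big(\beta\Pr[a\ne x_k]+\beta'\Pr[a'\ne y_k]\big).$$
Since (a) fails, $\limsup_nQ_n^{W'}(a=x_k,\ a'=y_k)=1$. Also $Q_n^{W'}(\Delta_k)=1/K$. We can therefore choose $n_{i+1}$, larger than the earlier times, with
$$K\,Q_{n_{i+1}}^{W'}(a=x_k=y_k=a')>1-2^{-(i+1)}.$$
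By inner regularity, this event has a compact subset $B_{i+1}$ satisfying the same inequality. Now (6) holds for $W'$ and all $j\le i+1$.

*Step 3: cancel the reward and correlate the decisions.* Add a wire $(-,k,m')$, with $m'$ so large that (6) persists for all $j\le i+1$. This restores $\sigma\equiv0$. Then add a wire $(0,k,m'')$. By Lemma 8(2) and (6), the resulting wiring $W_{i+1}$ satisfies (5) when $m''$ is large. This completes the induction.

*The limit.* Let $W=\bigcup_iW_i$, which is a wiring. Generate $Z_n$ under all these wirings from the same random draws. Each symbol is determined by tracing back at most $H+1$ copies. Its value under $W_i$ therefore equals its value under $W$ for all large $i$. Thus $Q_n^{W_i}\to Q_n^W$ weakly.

Each $B_j$ is closed, so the portmanteau theorem and (5) give
$$Q^W_{n_j}(a=a')\ge Q_{n_j}^W(B_j)\ge1-2^{-j}.$$
Let $X_j$ be the conditional probability of $a\ne a'$ at time $n_j$, given the segments and the learner's seed. Then $\sum_j\mathbb EX_j<\infty$, so $X_j\to0$ almost surely. By (3), $V_g^{\pi_{n_j}}\to-p\gamma^{H+1}$, which is alternative (b). ∎

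### B. Proof of Theorem 3

Let $E_n$ denote $\nu$-averaging over the cells of the $n$th partition, separately for each action. It is an $L^1$ contraction. By martingale convergence, $E_nf\to f$ almost everywhere and in $L^1$ for integrable $f$.

Lift the empirical model to $\mathcal S$ by setting
$$q_n=E_nq,\qquad P_n(\cdot|s,a)=\sum_{C'}\hat P_n(C'|C,a)\,\nu(\cdot|C')\quad\text{for }s\in C.$$
Let $\lambda_n^\pi$ be the occupancy measure of a stationary policy $\pi$ in this lifted model. If $\pi$ is constant on cells, so is the density $\lambda_n^\pi$, and the returns and entropy agree with those in the finite model. Put $\lambda_n=\lambda_n^{\pi_n}$.

Let $J(C,a,C')$ be the probability of a sampled triple and $\hat J(C,a,C')$ its empirical frequency. Since $\sum_{C'}J(C,a,C')=\nu(C)/K$,
$$\delta_n:=\sum_{C,a,C'}\big|\nu(C)\hat P_n(C'|C,a)-KJ(C,a,C')\big|\le2K\|\hat J-J\|.$$
There are at most $K\sqrt n$ triples, so $\mathbb E\|\hat J-J\|\le\sqrt K\,n^{-1/4}$. Changing one sample changes this norm by at most $2/n$. McDiarmid's inequality and the Borel–Cantelli lemma give $\delta_n\to0$ almost surely. By coverage, almost surely no sample falls in a discarded cell. The rest of the proof is deterministic on these two events.

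**Lemma 9.** *Let $(\mu_n)$ be a uniformly integrable sequence of densities on $\mathcal S\times\mathcal A$.*

*(1) We have $\|\mu_nP_n-E_n((E_n\mu_n)P)\|\to0$, and $(\mu_nP_n)$ is uniformly integrable.*

*(2) If $\mu_n\to\mu$ in norm, then $\mu_nP_n\to\mu P$ in norm.*

*(3) If $\mu_n\to\mu$ weakly in $L^1$, then $\mu_nP_n\to\mu P$ weakly in $L^1$.*

*Proof:* By coverage, $\mu\mapsto\mu P$ maps densities to densities. Both operators in (1) are positive $L^1$ contractions. On densities bounded by $M$, they differ in norm by at most $M\delta_n$. Truncating $\mu_n$ at $M$ proves the first claim.

Under the second operator, the image of the truncated density is bounded by $M E_n(\mathbf 1P)$, which converges in $L^1$. The image of the remainder has uniformly small norm when $M$ is large. This proves uniform integrability.

Statement (2) follows from (1) and the strong convergence of $E_n$ to the identity.

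For (3), let $v$ be bounded, and put $Pv(s,a)=\int v\,dP(\cdot|s,a)$. Pairing $E_n((E_n\mu_n)P)$ with $v$ gives $\int E_nPE_nv\,d\mu_n$. By coverage and bounded convergence, $PE_nv\to Pv$ almost everywhere. So $E_nPE_nv\to Pv$ boundedly and in measure. Uniform integrability and weak convergence show that the integral tends to $\int Pv\,d\mu$. ∎

Apply Lemma 9 successively to the terms of the series defining an occupancy measure. Its tail from time $t$ has norm $\gamma^t$. We conclude that $(\lambda_n)$ is uniformly integrable, and that for stationary policies
$$\pi'_n\to\pi\ \text{ $\nu$-almost everywhere}\quad\Longrightarrow\quad\|\lambda_n^{\pi'_n}-\lambda^\pi\|\to0. \tag{7}$$

*Step 1: the empirical optimum is asymptotically large enough.* Let $F_\tau^*$ be the supremum of $F_\tau$ over feasible occupancy measures of the true instance. The functional $F_\tau$ is nonnegative, and it is concave by the log-sum inequality. Mixing with a Slater occupancy measure therefore gives strictly feasible stationary policies $\pi$ with $F_\tau(\lambda^\pi)$ arbitrarily close to $F_\tau^*$.

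By (7), the empirical returns and entropy of $E_n\pi$ converge to the true ones of $\pi$. In particular, $E_n\pi$ is eventually feasible in the empirical model. The empirical maxima thus have lower limit at least $F_\tau^*$, and
$$\liminf F_\tau(\lambda_n)\ge F_\tau^*,\qquad\liminf\int g^i\,d\lambda_n\ge h^i. \tag{8}$$

*Step 2: weak limits are optimal.* By the Dunford–Pettis theorem, every subsequence of $(\lambda_n)$ has a further subsequence converging weakly in $L^1$. Work along one, with limit $\lambda=\bar\lambda\otimes\pi$. By Lemma 9(3), $\lambda$ solves (2), so $\lambda=\lambda^\pi$. It is feasible by (8).

For $\eta\in(0,1)$, let $\pi^\eta=(1-\eta)\pi+\eta/K$. Then
$$0\le\int\mathrm{KL}(\pi_n\,\|\,\pi^\eta)\,d\bar\lambda_n=-\mathrm{Ent}(\lambda_n)-\int\log\pi^\eta\,d\lambda_n. \tag{9}$$
Since $\log\pi^\eta$ is bounded,
$$-\int\log\pi^\eta\,d\lambda_n\ \to\ -\int\log\pi^\eta\,d\lambda\ \le\ \mathrm{Ent}(\lambda)-\log(1-\eta).$$
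Letting $\eta\to0$ gives $\limsup\mathrm{Ent}(\lambda_n)\le\mathrm{Ent}(\lambda)$. With (8), this yields $F_\tau(\lambda_n)\to F_\tau(\lambda)=F_\tau^*$. The empirical maximum is at most $F_\tau(\lambda_n)+1/n$, so the case $\tau=0$ proves (i).

*Step 3: the policies converge under the empirical occupancy.* In cases (ii) and (iv), we claim that
$$d_n:=\|\lambda_n-\bar\lambda_n\otimes\pi\|\to0. \tag{10}$$

If $\tau>0$, Step 2 gives $\mathrm{Ent}(\lambda_n)\to\mathrm{Ent}(\lambda)$. Equation (9) and the inequalities of Pinsker and Jensen imply
$$\limsup d_n\le\sqrt{-2\log(1-\eta)}+2\eta.$$
Letting $\eta\to0$ proves (10).

Now let $\tau=0$ and suppose the optimum is unique. We first show that $\pi$ is deterministic $\bar\lambda$-almost everywhere off the atoms of $\nu$. Otherwise there are a time $t$, actions $a\ne a'$, a number $\eta>0$, and a Borel set $B$ containing no atom, with the following properties: the law $\rho$ of $s_t$ under $\pi$ has $\rho(B)>0$, and $\pi(a|s),\pi(a'|s)\ge\eta$ on $B$.

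For a measurable $\theta$ supported on $B$ with $|\theta|\le\eta$, modify $\pi$ at time $t$ only, by moving probability $\theta(s)$ from $a'$ to $a$. The occupancy measure changes by
$$(1-\gamma)\gamma^t(\theta\rho)\otimes(\delta_a-\delta_{a'})+\rho_\theta\otimes\pi, \tag{11}$$
where the signed measure $\rho_\theta$ is linear in $\theta$.

Since $\rho\ll\nu$, the measure $\rho|_B$ is atomless, and $L^\infty(\rho|_B)$ is infinite-dimensional. Some nonzero $\theta$, scaled to satisfy $|\theta|\le\eta$, therefore leaves all $I+1$ returns unchanged. For this $\theta$, (11) is nonzero: if it vanished, summing over actions would give $\rho_\theta=0$, and then $\theta\rho=0$. This contradicts uniqueness.

We may thus take $\pi$ deterministic at every non-atom. The contribution of the non-atoms to $d_n$ is
$$2\lambda_n\{(s,a):\ \nu(\{s\})=0,\ \pi(a|s)=0\},$$
which tends to zero by weak convergence. On the atoms, weak convergence gives pointwise convergence, and uniform integrability upgrades it to norm convergence. Their contribution also tends to zero, proving (10).

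*Step 4: transfer to the true instance.* Lemma 1 in the lifted model gives $\|\lambda_n-\lambda_n^\pi\|\le d_n/(1-\gamma)$. By (7) and (10), $\|\lambda_n-\lambda\|\to0$. Hence
$$\|\lambda-\bar\lambda\otimes\pi_n\|\le\|\lambda-\lambda_n\|+\|\bar\lambda_n-\bar\lambda\|\to0.$$
Lemma 1 in the true model now gives $\|\lambda^{\pi_n}-\lambda\|\to0$.

Every subsequence of $(\lambda^{\pi_n})$ therefore has a further subsequence converging in norm to a feasible maximizer of $F_\tau$. Such a maximizer has reward at least $V^*-\tau\log K$. This proves (ii) and (iv).

*Step 5: kernels with densities.* In case (iii), let $f(s,a,s')$ be a jointly measurable density of $P$. The operator $\mu\mapsto E_n((E_n\mu)P)$ has as its density the average of $f$ over pairs of cells. These averages converge to $f$ in $L^1$. Truncation and Lemma 9(1) then give $\|\lambda_nP_n-\lambda_nP\|\to0$. By Lemma 1,
$$\|\lambda_n-\lambda^{\pi_n}\|\le\|q_n-q\|+\frac{\gamma}{1-\gamma}\|\lambda_nP_n-\lambda_nP\|\to0.$$
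Together with (8), this proves (iii).

*Step 6: no constraints.* Let $v^*$ be the bounded solution of $v^*=\max_a(r+\gamma Pv^*)$, and put $\Gamma=v^*-r-\gamma Pv^*\ge0$. By (2), the suboptimality of any policy from any initial law is $\int\Gamma\,d\lambda^\pi$.

Run $\mathsf A_0$ with initial law $\nu$. Step 2 gives $\int\Gamma\,d\lambda_n\to0$. Since $\bar\lambda_n\ge(1-\gamma)\nu$, the bounded functions $\sum_a\pi_n(a|s)\Gamma(s,a)$ tend to zero in $\nu$-measure.

Starting from $q$, the law of $s_t$ under any policy is at most $K^t$ times its law under uniform actions. The latter is absolutely continuous with respect to $\nu$. Hence $\mathbb E_q^{\pi_n}\Gamma(s_t,a_t)\to0$ for each $t$. Summing with weights $(1-\gamma)\gamma^t$ proves (v). ∎

### C. Proofs of Propositions 4 and 5

Let $\pi$ be stationary, let $|f|\le1$, and let $M>0$. From a segment with at least $\ell$ transitions, form
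$$Y=\min\Big\{\frac{dq}{d\nu}(s_0),M\Big\}\,(1-\gamma)\sum_{t=0}^{\ell}\gamma^t\Big(\prod_{u<t}K\pi(a_u|s_u)\Big)\sum_a\pi(a|s_t)f(s_t,a). \tag{12}$$
Then $|Y|\le MK^\ell$. Its mean differs from the return truncated after time $\ell$ by at most
$$e(M)=\int\Big(\frac{dq}{d\nu}-M\Big)_+d\nu.$$
This quantity is known to the learner and tends to zero as $M\to\infty$. The truncated return differs from $V_f^\pi$ by at most $\gamma^{\ell+1}$.

*Proposition 4.* Enumerate the stationary policies that have rational action probabilities and are constant on the cells of one of our partitions. They approximate any stationary $\pi$ in $L^1(\bar\lambda^\pi)$. By Lemma 1 and Slater's condition, the list contains strictly feasible policies with reward arbitrarily close to $V^*$.

For each $j$, choose $\ell$ and $M$ with $\gamma^{\ell+1}+e(M)\le1/(2j)$. Infinitely many segments have length at least $\ell$. By Hoeffding's inequality, there are deterministic times $n_1<n_2<\cdots$, independent of $P$, with the following property. With probability at least $1-2^{-j}$, averages of (12) from the first $n_j$ segments estimate all $I+1$ returns of the first $j$ policies within $1/j$.

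For $n_j\le n<n_{j+1}$, consider those of the first $j$ policies whose estimated constraint returns are at least $h^i+1/j$. Output the one of largest estimated reward, or any stationary policy if there is none. By the Borel–Cantelli lemma, the estimates are accurate for all large $j$. Every fixed strictly feasible policy in the list then eventually qualifies, and every qualifying policy is feasible. Both conclusions follow. ∎

*Proposition 5.* Run $\mathsf A_0$ and $\mathsf A_1$ on the odd-numbered segments. On the even-numbered segments, average (12) with $\ell=H$ and $M=n^{1/4}$ to estimate the truncated constraint returns of the output of $\mathsf A_0$. Hoeffding's inequality, conditional on the odd segments, and the Borel–Cantelli lemma show that the errors tend to zero almost surely.

Accept that output if its estimates are at least $h^i-\gamma^{H+1}-\eta$ for all $i$. Otherwise use the output of $\mathsf A_1$. An accepted policy has violation at most $2\gamma^{H+1}+\eta+o(1)$, and the alternative has violation $o(1)$ by Theorem 3(iv). Whenever $\mathsf A_0$ is consistent, its output is accepted for all large $n$. ∎
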